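\documentclass[12pt]{iopart}
\begin{document}

\letter{A short proof of the Griffiths inequalities for the Gaussian spin glass on the Nishimori line}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a finite Ising system with independent Gaussian couplings on the
Nishimori line, Morita, Nishimori and Contucci found exact formulas for the
derivatives of the pressure and of the correlation functions, from which both
Griffiths inequalities follow. We derive these formulas from a single gauge
identity and the chain rule. The new step is to differentiate the average of
$(1-\langle S_C\rangle)^2$ in place of that of $\langle S_C\rangle$. The term
usually treated by Gaussian integration by parts then vanishes by symmetry.
\end{abstract}

\section{Introduction}

In an Ising ferromagnet with non-negative couplings $J_A$ between products of
spins $S_A$, the partition function $Z$ and the correlations obey the
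Griffiths inequalities \cite{griff}
\begin{equation}
 \frac{\rmd}{\rmd J_B}\log Z\geq 0 \; ,\qquad
 \frac{\rmd}{\rmd J_B}\langle S_C\rangle\geq 0 \; .
\end{equation}
They allow one to compare different volumes and different lattices. When the
couplings take both signs, such monotonicity is in general lost.

Morita, Nishimori and Contucci \cite{mnc} recovered it for quenched averages
of the Gaussian spin glass on the Nishimori line (NL) \cite{nishi}. They
computed both derivatives exactly, the second being the average of a square.
Their proof of the second formula, streamlined in \cite{cmn}, removes a factor
of the random coupling by integration by parts. This requires a second
derivative of $\langle S_C\rangle$, after which the square is assembled from a
list of gauge identities. A recent extension to bounded observables also uses
integration by parts \cite{interp}. Kitatani \cite{kitatani} avoided that step
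and obtained the signs of the derivatives for a wider class of distributions.
His argument is longer: it isolates one bond and uses a further inequality for
monotone functions of that bond.

Other proofs start by rewriting the model as a problem of Bayesian inference
\cite{iba}. The first formula then becomes the relation between mutual
information and mean-square error \cite{gsv}, and the second becomes a formula
for the derivative of that error \cite{pp,gwsv}. The latter is obtained by
differentiating the output density, or by adding a weak auxiliary channel and
expanding in its strength. Channel degradation \cite{ru} gives the sign
quickly, but not the formula.

In this letter we prove both exact formulas, for independent Gaussian
couplings on the NL in an arbitrary finite volume, by taking one derivative of
the Boltzmann weight and applying one gauge identity. We need no integration by
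parts, second derivative, expansion, auxiliary random variable or passage to an
inference problem. The gauge identity is Nishimori's \cite{nishi}, and our
treatment of the first formula is essentially that of \cite{mnc,cmn}.
Differentiating at fixed noise is a known device, stressed by Han and Song
\cite{hs}. Our contribution is the proof of the second formula. It adapts the
familiar principle that the first-order change of a least-squares estimator
does not affect its error. We have not found this derivation in the literature.

Section 2 contains the statements and proofs. Section 3 explains the
cancellation and recalls the physical consequences. The gauge identity is
derived in the appendix, so that no outside result is needed.

\section{Inequalities}

Let $\Omega$ be a finite set of sites with spins $S_i=\pm1$, and write
$S_A=\prod_{i\in A}S_i$. The potential is
$U=\sum_{A\subset\Omega}\beta_AJ_AS_A$, where the $J_A$ are independent
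Gaussian variables with means $J_{A0}$ and variances $\sigma_A^2>0$. The NL is
the family
\begin{equation}
 \beta_A=x_A/\sigma_A \; ,\qquad J_{A0}=\sigma_Ax_A \; ,\qquad x_A\geq0 \; .
 \label{nl}
\end{equation}
With $j_A=J_A/\sigma_A$, the model on the NL reads
\begin{equation}
 U(j,S)=\sum_A x_Aj_AS_A \; ,\qquad j_A=x_A+g_A \; ,
 \label{model}
\end{equation}
where the $g_A$ are independent standard Gaussian variables. We denote the
thermal average by $\langle\cdots\rangle$ and the average over the couplings by
$[\cdots]$. The partition function is $Z=\sum_S\rme^{U}$ and the pressure is
$P=[\log Z]$.

An absent interaction corresponds to $x_A=0$. Nothing below requires the sets
in (\ref{model}) to be distinct. Thus free, periodic and fixed (all spins up)
boundary conditions are all included, the last by replacing each set by its
intersection with $\Omega$.

The result to be proved \cite{mnc} is that, on the NL and for all subsets $B$
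and $C$,
\begin{equation}
 \frac{\rmd P}{\rmd x_B}=x_B[\langle S_B\rangle+1]\geq0 \; ,
 \label{g1}
\end{equation}
\begin{equation}
 \frac{\rmd}{\rmd x_B}[\langle S_C\rangle]
 =2x_B[(\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle)^2]\geq0 \; .
 \label{g2}
\end{equation}
We abbreviate
\begin{equation}
 m=\langle S_C\rangle \; ,\qquad
 K=\langle S_BS_C\rangle-\langle S_B\rangle\langle S_C\rangle \; .
\end{equation}

For $\tau\in\{\pm1\}^\Omega$ put $j^\tau_A=\tau_Aj_A$, where
$\tau_A=\prod_{i\in A}\tau_i$. We say that a function $F$ of the couplings has
\emph{type} $D$ if $F(j^\tau)=\tau_DF(j)$ for all $\tau$. The coupling $j_D$ has
type $D$. So does $\langle S_D\rangle$, because $U(j^\tau,S)=U(j,\tau S)$. The
type of a product is the symmetric difference of the types, so $K$ has type
$B\triangle C$. The gauge identity, proved in the appendix, is
\begin{equation}
 [F]=[F\langle S_D\rangle]\qquad\mbox{for every integrable $F$ of type $D$.}
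 \label{gauge}
\end{equation}

We differentiate at fixed $g$. By (\ref{model}), $\rmd U/\rmd x_B=(x_B+j_B)S_B$,
and hence
\begin{equation}
 \frac{\rmd\log Z}{\rmd x_B}=(x_B+j_B)\langle S_B\rangle \; ,\qquad
 \frac{\rmd m}{\rmd x_B}=(x_B+j_B)K \; .
 \label{chain}
\end{equation}
Both expressions are bounded in absolute value by $2x_B+|g_B|$, and $|m|\leq1$.
Dominated convergence therefore justifies every differentiation under
$[\cdots]$ below.

To prove the first inequality, take $F=j_B$ in (\ref{gauge}). This gives
$[j_B\langle S_B\rangle]=[j_B]=x_B$, so the average of the first equation in
(\ref{chain}) is (\ref{g1}). The sign follows from $\langle S_B\rangle\geq-1$.

To prove the second, take $F=m$ in (\ref{gauge}). This gives $[m]=[m^2]$, that
is, $[m]=1-[(1-m)^2]$ everywhere on the NL. We differentiate $[m]$ \emph{in
this form}:
\begin{equation}
 \frac{\rmd}{\rmd x_B}[m]=2x_B[(1-m)K]+2[(1-m)\,j_BK] \; .
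 \label{key}
\end{equation}
The last term is zero by (\ref{gauge}), since $j_BK$ has type $C$. In the first
term, $K$ has type $B\triangle C$ and $mK$ has type $B$, so (\ref{gauge}) gives
\begin{equation}
 [K]-[mK]=[K\langle S_BS_C\rangle]-[mK\langle S_B\rangle]=[K^2] \; .
 \label{square}
\end{equation}
This proves (\ref{g2}).

The supplementary relations of \cite{mnc} follow as well. For an integer
$k\geq1$, identity (\ref{gauge}) gives $[m^{2k-1}]=[m^{2k}]$, so both moments
equal $[2k\,m^{2k-1}-(2k-1)m^{2k}]$. The derivative of this polynomial is
$2k(2k-1)m^{2k-2}(1-m)$. The factor $m^{2k-2}$ changes no type, so it may be
carried through (\ref{key}) and (\ref{square}), with the result\footnote{In the
arXiv version of \cite{mnc} the factor $\langle S_C\rangle^{2k-2}$ is misprinted
as $\langle S_B\rangle^{2k-2}$.}
\begin{equation}
 \frac{\rmd}{\rmd x_B}[\langle S_C\rangle^{2k-1}]
 =\frac{\rmd}{\rmd x_B}[\langle S_C\rangle^{2k}]
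 =2k(2k-1)\,x_B[\langle S_C\rangle^{2k-2}K^2]\geq0 \; .
\end{equation}
As in \cite{mnc}, the Cauchy--Schwarz inequality applied to
$x_B=[j_B\langle S_B\rangle]$ yields
\begin{equation}
 [\langle S_B\rangle]=[\langle S_B\rangle^2]\geq\frac{x_B^2}{1+x_B^2} \; ,
 \label{lb}
\end{equation}
and (\ref{g1}) and (\ref{g2}) combine to give
\begin{equation}
 \frac{\rmd^2P}{\rmd x_B\,\rmd x_C}
 =\delta_{BC}[\langle S_B\rangle+1]+2x_Bx_C[K^2]\geq0 \; .
\end{equation}

\section{Discussion and physical consequences}

The cancellation in (\ref{key}) has a simple meaning. By (\ref{gauge}), $1-m$
is orthogonal to all square-integrable functions $F$ of type $C$, so
\begin{equation}
 [(1-F)^2]=[(1-m)^2]+[(F-m)^2] \; .
\end{equation}
On the NL, therefore, $\langle S_C\rangle$ is the best mean-square
approximation to the constant $1$ among functions of its type. Increasing $x_B$
both lowers the local temperature and shifts the mean of $j_B$. The first
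change moves $m$ within the functions of type $C$, and has no first-order
effect on $[(1-m)^2]$ because $m$ is the minimizer. This is the vanishing term
of (\ref{key}). Only the shift of the mean contributes.

The applications found in \cite{mnc} follow unchanged, and we recall them
briefly. Fix parameters $x_A$ on an infinite lattice, with each site belonging
to finitely many interacting sets. Under free boundary conditions, joining
disjoint boxes means raising some $x_A$ from zero. Hence the pressure is
superadditive by (\ref{g1}), and $[\langle S_C\rangle]$ increases with the
volume by (\ref{g2}). Under fixed boundary conditions, shrinking the box means
letting $x_{\{i\}}\to\infty$ at the sites removed, which freezes those spins to
$+1$. Hence $[\langle S_C\rangle]$ decreases with the volume. In both cases the
averaged correlations are monotone and lie between $0$ and $1$, so they have a
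thermodynamic limit. Likewise, adding bonds to a lattice cannot decrease them.
At a common bond parameter $x$, order on the NL thus passes from the hexagonal
to the square lattice, and from the square to the triangular lattice.

The argument does not extend off the NL, where (\ref{gauge}) fails. It also
uses the Gaussian form $j_A=x_A+g_A$ in (\ref{chain}). For the $\pm J$ model we
refer to \cite{kitatani}.

\appendix
\setcounter{section}{1}
\section*{Appendix}

We prove (\ref{gauge}) by Nishimori's gauge transformation \cite{nishi}. The
probability density of the couplings is $\rho(j)\,\rme^{\sum_Ax_Aj_A}$, where
\begin{equation}
 \rho(j)=\prod_A\frac{\rme^{-(j_A^2+x_A^2)/2}}{\sqrt{2\pi}}
\end{equation}
is even in each $j_A$. Let $F$ be integrable and of type $D$. Substituting
$j\to j^\tau$ and then averaging over $\tau$, we obtain
\begin{equation}
 [F]=\int\rmd j\,\rho\,F\,\tau_D\,\rme^{U(j,\tau)}
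 =2^{-|\Omega|}\int\rmd j\,\rho\,Z\,F\langle S_D\rangle \; .
 \label{app}
\end{equation}
The function $F\langle S_D\rangle$ has type $\emptyset$, and
$\langle S_\emptyset\rangle=1$. Formula (\ref{app}) applied to this function
shows that $[F\langle S_D\rangle]$ equals the same right-hand side, which is
(\ref{gauge}).

\end{document}
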